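# Two Phase Transitions in Mean-Field Optimal Transport for Bayesian Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Han, Wang and Yang sample the posterior of a latent variable model with a "mean-field" class of optimal transport maps. Their transport cost gives a weight $\kappa$ to the discrete coordinates. For unrestricted maps this weight does not affect the law of the samples. We show that for the mean-field class it decides whether the resulting inference is valid. For a Gaussian mixture with $n$ observations, we minimize the Kullback–Leibler divergence over all convex potentials and find two sharp thresholds. The minimum tends to zero if and only if $n^2\kappa\to0$, and the optimizer collapses to one labeling if and only if $n^2\kappa\to\infty$. The collapsed optimizer recovers the joint posterior of the means and all $n$ labels, within that labeling, if and only if $\sqrt n\kappa\to0$. We compute the limiting divergence and the Gaussian limit law for every limit of $\sqrt n\kappa$. In particular, $\kappa=1/n$ gives asymptotically exact credible intervals, while $\kappa=1$ gives intervals whose coverage can be arbitrarily small.

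## 1 Introduction

A basic difficulty in Bayesian latent variable models is that the posterior $\pi_n$ couples a continuous parameter $\zeta\in\mathbb R^p$ with a label vector $c\in[K]^n$. Classical mean-field variational inference removes this coupling. Its point estimates are efficient, but its limiting precision is computed from the complete-data information, so its credible intervals are too short [1–4].

Li, Han, Wang and Yang [5] propose an alternative based on optimal transport (OT). They characterize the OT map from a Gaussian reference to $\pi_n$ for a quadratic cost with weight $\kappa>0$ on the labels. This map involves $K^n$ convex potentials. In their Section 4.2 they restrict the potentials to be additive over observations, which gives the *mean-field transport class*
$$
c_i=\arg\max_{k\in[K]}\{G_{ik}+\phi_{ik}(X)\},\qquad \zeta=\kappa\sum_{i=1}^n\nabla\phi_{ic_i}(X).\tag{1}
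$$
Here $X\sim\mathcal N(0,I_p)$ and $G_i\sim\mathcal N(0,I_K)$ are independent, and each $\phi_{ik}:\mathbb R^p\to\mathbb R$ is convex. The authors expect the fitted sampler to be consistent. They take $\kappa=1$ in their general formulation, and $\kappa=1/n$ in their mixture experiments in order to balance the two parts of the cost.

The unrestricted OT map samples $\pi_n$ exactly for every $\kappa$. We ask whether the weight remains statistically irrelevant under the additive restriction. Let $\mathcal Q_n(\kappa)$ be the set of laws of $(c,\zeta)$ produced by (1), and let
$$
\mathcal D_n=\inf_{Q\in\mathcal Q_n(\kappa_n)}d_{\rm KL}(Q\,\|\,\pi_n).\tag{2}
$$
For the Gaussian mixture model of [5], the answer is the following phase diagram, in which $R$ is the matrix of missing-information fractions.

| Weight | Limit of $\mathcal D_n$ | Modes kept | Limiting covariance in a mode |
|---|---|---|---|
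| $\kappa\ll n^{-2}$ | $0$ | all $K!$ | $K(I_p-R)^{-1}$, exact |
| $n^{-2}\ll\kappa\ll n^{-1/2}$ | $\log K!$ | one | $K(I_p-R)^{-1}$, exact |
| $\kappa\sim\lambda n^{-1/2}$ | $\log K!+\mathcal E(\lambda)$ | one | $V_\lambda$ |
| $\kappa\gg n^{-1/2}$ | $\log K!-\frac12\{\log\det(I_p-R)+\operatorname{tr}R\}$ | one | $K(I_p+R)$ |

The quantities $\mathcal E(\lambda)>0$ and $V_\lambda$ come from an explicit convex program. The exact covariance is the series $K(I_p+R+R^2+\cdots)$. Classical mean-field inference keeps its first term [3, 4]. Mean-field transport keeps two terms when $\kappa=1$, and all of them when $\kappa=1/n$.

Both thresholds arise because the same functions select the labels and generate the parameter. Informally, the labels can track posterior fluctuations of $\zeta$ only if the differences $\phi_{ik}-\phi_{il}$ have slopes of order $n^{-1/2}$. These slopes add noise of order $\kappa$ to $\zeta$, to be compared with the posterior scale $n^{-1/2}$. To pass between modes, the labels must change across a layer of the reference space. Convexity forces this layer to have width at least of order $n\kappa$, and the log posterior inside it is lower by order $n$. An interface therefore costs about $n^2\kappa$.

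Section 2 describes the model and the structure of (1). Section 3 states the two transitions, Section 4 applies them to credible intervals, and Section 5 discusses what remains open. The supplement contains a comparison with earlier work and all proofs.

**Notation.** We write $\gamma$ for the law and density of $X$, and $\mathrm E_x$ for expectation given $X=x$. The Euclidean or Frobenius norm is $|\cdot|$, the Jacobian of $f$ is $\mathrm Df$, and $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$. Hessians of convex functions are Alexandrov Hessians. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $C$, including those implicit in $\lesssim$, do not depend on $n$.

## 2 Mixture Posteriors and Mean-Field Transport

In this section we fix the model and record two properties of the class (1).

### 2.1 The Gaussian mixture model

Fix $K\ge2$ and $d\ge1$, and put $p=Kd$ and $\zeta=(m_1,\dots,m_K)$. The model is
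$$
Z_i\mid c_i,\zeta\sim\mathcal N(m_{c_i},I_d),\qquad c_i\sim{\rm Unif}[K],\qquad m_k\sim\mathcal N(m_0,\tau^2I_d).
$$
Any other known isotropic noise variance reduces to this case by rescaling. The data are i.i.d. from the mixture with parameter $\zeta^*$, whose means $m_k^*$ are distinct.

Permutations $\sigma$ of $[K]$ act by relabeling, and preserve both $\pi_n$ and $\mathcal Q_n(\kappa)$. Let $\Theta_\sigma$ be the Voronoi cell of $\sigma\zeta^*$ among the $K!$ relabelings of $\zeta^*$. Each cell has posterior mass $1/K!$. Let $\hat\zeta$ maximize the marginal posterior density of $\zeta$ in $\Theta_{\rm id}$, and set
$$h=\sqrt n(\zeta-\hat\zeta).$$

Let $\rho(z)\in\mathbb R^K$ be the law of a label given its observation $z$, under $\zeta^*$. Put $\Sigma(q)=\operatorname{diag}(q)-qq^\top$ and $\Sigma_z=\Sigma(\rho(z))$. For matrix-valued functions with $K$ rows, define
$$
\langle f,g\rangle=\mathrm E[f(Z)^\top\Sigma_Z\,g(Z)],\qquad\|f\|^2=\operatorname{tr}\langle f,f\rangle .
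$$
Columns are identified modulo the constant vector $\mathbf 1$. The complete-data score $y(z)\in\mathbb R^{K\times p}$ has $k$-th row $(e_k\otimes(z-m_k^*))^\top$. The missing information, the Fisher information and the missing-information fraction are [6]
$$
I_{\rm m}=\langle y,y\rangle,\qquad I_{\rm o}=K^{-1}I_p-I_{\rm m},\qquad R=KI_{\rm m}.
$$
We have $I_{\rm o}\succ0$, because the functions $(z-m_k^*)_j\,e^{-|z-m_k^*|^2/2}$ are linearly independent.

### 2.2 Structure of the mean-field transport class

Let $W(v)=\mathrm E\max_k(G_{1k}+v_k)$, the surplus function of the probit choice model. It is convex and nondecreasing, and $\nabla W(v)$ is the law of the maximizing index. As a Gaussian smoothing of a Lipschitz function, it has bounded derivatives of every positive order. The bijection in the next lemma is classical [7].

**Lemma 1 (Probit link).** *We have $\nabla^2W(v)\mathbf 1=0$ and*
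$$C^{-1}\Sigma(\nabla W(v))\preceq\nabla^2W(v)\preceq I_K .$$
*The map $\nabla W$ is a diffeomorphism from $\mathbf 1^\perp$ onto the open simplex. Its inverse $\mathsf v$ satisfies $|\mathsf v(q)|+|\mathrm D\mathsf v(q)|\le C/\min_kq_k$.*

Write $\phi_i=(\phi_{ik})_k$. Given $X=x$, the labels in (1) are independent with laws $q_i(x)=\nabla W(\phi_i(x))$. Put $\Sigma_i=\Sigma(q_i(x))$ and $H_i=\nabla^2W(\phi_i(x))$.

**Lemma 2 (Convexity limits the response of the labels).** *The function $U=\kappa\sum_iW(\phi_i)$ is convex. Almost everywhere, $\nabla U(x)=\mathrm E_x\zeta$ and*
$$
\nabla^2U=\mathrm E_x\Big[\kappa\sum_i\nabla^2\phi_{ic_i}\Big]+\kappa\sum_i\mathrm D\phi_i^\top H_i\,\mathrm D\phi_i.\tag{3}
$$
*If $\mathrm E|\zeta|^2<\infty$, then*
$$
\kappa\sum_i\mathrm E|\mathrm Dq_i(X)|^2\le\mathrm E[X\cdot\zeta].\tag{4}
$$

Our lower bounds rest on this lemma. It requires no smoothness, so it covers the maxima of potentials used in [5].

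## 3 Phase Transitions in the Cost Weight

A sequence $\widehat Q_n\in\mathcal Q_n(\kappa_n)$ is *near-optimal* if $d_{\rm KL}(\widehat Q_n\|\pi_n)\le\mathcal D_n+o(1)$. A sequence $Q_n$ *collapses* if $\max_\sigma Q_n(\zeta\in\Theta_\sigma)\to1$. In that case we relabel it so that the dominant cell is $\Theta_{\rm id}$. Both theorems below hold for almost every data sequence, simultaneously for all sequences of weights and all near-optimal sequences.

### 3.1 Label switching at the scale $n^{-2}$

**Theorem 1 (Mode collapse).**

1. *$\mathcal D_n$ is bounded, and $\mathcal D_n\to0$ if and only if $n^2\kappa_n\to0$.*
2. *$\widehat Q_n$ collapses if and only if $n^2\kappa_n\to\infty$. In that case every sequence in $\mathcal Q_n(\kappa_n)$ with bounded divergence from $\pi_n$ collapses.*
3. *If $n^2\kappa_n\to s\in(0,\infty)$, then $\limsup\mathcal D_n<\log K!$ and, with $C$ independent of $s$,*
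$$C^{-1}\min(s,1)\le\liminf\mathcal D_n\le\limsup\mathcal D_n\le Cs .$$

Bounded divergence transfers root-$n$ contraction, up to relabeling, from $\pi_n$ to $\widehat Q_n$; see (7). Item 1 thus gives the consistency expected in [5], for every choice of weight. Item 2 is a property of the class itself, so better initialization or training cannot remove it.

### 3.2 Posterior shape at the scale $n^{-1/2}$

Put $H_z=\nabla^2W(\mathsf v(\rho(z)))$ and $(\Omega f)(z)=\Sigma_z^+H_zf(z)$, where $\Sigma_z^+$ is the pseudoinverse. The operator $\Omega$ is symmetric and positive for $\langle\cdot,\cdot\rangle$. It converts a perturbation of probit scores into one of log probabilities.

Fix $\lambda\in(0,\infty]$ and let $\varepsilon=1/\lambda$. Given $b:\mathbb R^d\to\mathbb R^{K\times p}$ and a symmetric $p\times p$ matrix $A$, set
$$t=\varepsilon\Omega b,\qquad B=A-\langle b,t\rangle,\qquad r=yA-t .$$
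On the set where $\|b\|+\|t\|<\infty$ and $B\succ0$, define
$$
F_\lambda(b,A)=\frac{|A|^2+\|b\|^2}{2K}+\frac{\|t\|^2}2-\operatorname{tr}\langle y,b+tA\rangle-\log\det B-\frac{\log\det I_{\rm o}+p}2.\tag{5}
$$

**Lemma 3 (The limiting program).** *The function $F_\lambda$ is strictly convex and has a unique minimizer. With $N=A/K-\langle y,t\rangle$, the minimizer is characterized by*
$$
\varepsilon\Omega r=b/K-y+2tB^{-1},\qquad\tfrac12(N+N^\top)=B^{-1}.\tag{6}
$$
*Let $\mathcal E(\lambda)=\min F_\lambda$, and let $V_\lambda=A^2+\langle b,b\rangle$ at the minimizer. Then $\mathcal E(\lambda)>0$, and*
$$
\mathcal E(\infty)=-\tfrac12\{\log\det(I_p-R)+\operatorname{tr}R\},\qquad V_\infty=K(I_p+R).
$$

We also set $\mathcal E(0)=0$ and $V_0=I_{\rm o}^{-1}$.

**Theorem 2 (Limit law of the fitted sampler).** *Suppose $n^2\kappa_n\to\infty$ and $\sqrt n\kappa_n\to\lambda\in[0,\infty]$. Then*
$$\mathcal D_n\to\log K!+\mathcal E(\lambda),$$
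*and under $\widehat Q_n$ the law of $\sqrt n(\zeta-\hat\zeta)$ converges weakly to $\mathcal N(0,V_\lambda)$. Moreover, for the joint laws of $(c,\zeta)$,*
$$
d_{\rm TV}\big(\widehat Q_n,\ \pi_n(\cdot\mid\zeta\in\Theta_{\rm id})\big)\to0\quad\text{if and only if}\quad\lambda=0 .
$$

**Remark 1 (Simple optimal potentials).** The limit in Theorem 2 is attained by affine functions $\phi_{ik}$ plus one common quadratic. The main work is to show that no other convex potentials do better. When $n^2\kappa_n\to0$, we attain the limit with a maximum of $K!$ local potentials, which is the architecture suggested in [5] for multimodal targets.

## 4 Applications in Bayesian Inference

### 4.1 Coverage of credible intervals

The mode satisfies $\sqrt n(\hat\zeta-\zeta^*)\Rightarrow\mathcal N(0,I_{\rm o}^{-1})$, and Theorem 2 gives convergence of the fitted quantiles. This yields the following corollary.

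**Corollary 1.** *In the setting of Theorem 2, let $\widehat Q_n$ be measurable in the data and let $e\ne0$. The equal-tailed $(1-\alpha)$ credible interval for $e\cdot\zeta$ has limiting frequentist coverage*
$$
2\Phi\Big(\Phi^{-1}(1-\alpha/2)\sqrt{e^\top V_\lambda e\,/\,e^\top I_{\rm o}^{-1}e}\Big)-1 .
$$

For $\kappa=1/n$ the coverage is $1-\alpha$. For $\kappa=1$ and an eigenvector of $R$ with eigenvalue $\varrho$, the ratio under the square root is $1-\varrho^2$. The ratio for classical mean-field inference is $1-\varrho$.

For example, let $K=2$, $d=1$ and $m_1^*=-m_2^*=\mu$. The contrast $m_1-m_2$ has $\varrho=\mathrm E[Z^2\operatorname{sech}^2(\mu Z)]$, which tends to $1$ as $\mu\to0$. Its limiting coverage under $\kappa=1$ therefore tends to zero with $\mu$.

For two components, the undercoverage extends across the whole critical window.

**Lemma 4 (Two components).** *If $K=2$, $\lambda\in(0,\infty]$ and $I_{\rm m}e\ne0$, then $e^\top V_\lambda e<e^\top I_{\rm o}^{-1}e$.*

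The condition on $e$ holds for every single coordinate of either mean.

### 4.2 Choice of the weight

Suppose $n^{-2}\ll\kappa\ll n^{-1/2}$. Applying a uniformly random relabeling to each draw then gives a sampler whose total variation distance from the full posterior tends to zero. This justifies the value $1/n$ used in the experiments of [5]. In the same range, the optimized evidence lower bound plus $\log K!$ equals the log evidence up to $o(1)$.

## 5 Discussion

The weight $\kappa$ is a statistical tuning parameter of mean-field transport, with one critical scale for multimodality and another for uncertainty quantification. Our results concern near-global minimizers of the exact objective, with $K$ and $d$ fixed. The lower bounds apply to every parametrized subclass of (1), but we make no claim about the convergence of training algorithms.

Two finer questions remain open. We bound $\mathcal D_n$ when $n^2\kappa_n\to s\in(0,\infty)$, but do not identify its limit. For $K\ge3$ and $0<\lambda<\infty$, we determine $V_\lambda$ and prove that the joint law is wrong, but do not prove the ordering $V_\lambda\preceq I_{\rm o}^{-1}$.

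---

# Supplementary Materials

## A Comparison with Other Variational Methods

The closest limit theorems are those of [3, 4] for product families. In a regular model with our information matrices, they give covariance $KI_p$ and limiting divergence $-\frac12\log\det(I_p-R)$. Even the large-weight limit $\mathcal E(\infty)$ is smaller, by $\frac12\operatorname{tr}R$. The transition in [8] also concerns product families, and is driven by the Dirichlet prior of an overfitted mixture. Linear response [9] corrects the covariance after fitting, whereas Theorem 2 describes the samples themselves.

Our optimal maps interpolate between two known ideas. At $\lambda=\infty$ the labels are nearly independent and $\zeta$ responds to them, as in collapsed inference [10, 11]. At $\lambda=0$ the labels respond to $\zeta$, as in star-structured inference [12]. The latter agrees with the triangular limit of OT under degenerate weights [13], which concerns a fixed target and unrestricted maps. A different interpolation between mean-field and exact inference, using an entropic penalty, appears in [14].

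Mode collapse has been analyzed for training dynamics [15] and for product families [16]. Gaussian isoperimetry is used in [17, 18] to show that multimodal generators need large derivatives. The maps (1) may be discontinuous, so we apply that idea to their conditional label probabilities, whose derivatives are limited by Lemma 2. The balance between gradient and potential energy in Section B.6 is the Modica–Mortola argument [19]. We know of no earlier asymptotic analysis of the class (1).

## B Proofs

### B.1 Preliminaries

We repeatedly use the entropy inequality
$$\mathrm E_Qf\le d_{\rm KL}(Q\|P)+\log\mathrm E_Pe^f.\tag{7}$$
In particular, if $d_{\rm KL}(Q_n\|\pi_n)$ is bounded, then events of vanishing $\pi_n$-probability have vanishing $Q_n$-probability.

Call a function $f$ *tame* if it is continuous and $|f(z)|\le Ce^{C|z|}$, and write $f_i=f(Z_i)$. The function $1/\min_k\rho_k(z)$ is tame. Hence, by Lemma 1, $\Omega$ and $\Omega^{-1}$ preserve tameness.

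Let $\hat\rho_i$ be the posterior law of $c_i$ given $\zeta=\hat\zeta$. Define
$$
M_c=\frac1n\sum_ie_{c_i}(1,Z_i^\top),\qquad\widehat M=\frac1n\sum_i\hat\rho_i(1,Z_i^\top).
$$
Let $\mathcal W$ be the set of row permutations $\sigma\widehat M$, which we call *wells*.

**Lemma 5.** *The following hold almost surely.*

1. *For every tame $f$, $n^{-1}\sum_if_i\to\mathrm Ef(Z)$ and $\max_i|f_i|\le n^{o(1)}$. Also $|\hat\zeta-\zeta^*|+\max_i|\hat\rho_i-\rho(Z_i)|\le n^{-1/2+o(1)}$.*
2. *$\alpha_n:=-\log\{(2\pi/n)^{p/2}\pi_n(\hat\zeta)\}\to\log K!-\frac12\log\det I_{\rm o}$. Under $\pi_n(\cdot\mid\Theta_{\rm id})$, we have $h\Rightarrow\mathcal N(0,I_{\rm o}^{-1})$.*
3. *The wells have distinct limits, and for large $n$*
$$\mathrm E_{\pi_n}\exp\big\{C^{-1}\big(|\zeta|^2+n\operatorname{dist}^2(M_c,\mathcal W)\big)\big\}\le C .$$
*With posterior probability tending to one, the cell containing $\zeta$ and the well nearest to $M_c$ have the same index.*

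*Proof.* The claims on tame functions follow from weak convergence of the empirical measure, the strong law for $e^{j|Z|}$ with $j\in\mathbb N$, and $\max_i|Z_i|=O(\sqrt{\log n})$.

The log-likelihood of one observation is bounded above and extends upper semicontinuously to $(\mathbb R^d\cup\{\infty\})^K$. Finite Gaussian mixtures are identifiable [20], so its expectation is maximized only at the points $\sigma\zeta^*$. Wald's compactness argument then bounds the likelihood ratio by $e^{-n/C}$ outside fixed neighborhoods of those points. Inside them, the Hessian of $n^{-1}\log\pi_n$ converges uniformly, and its limit at $\zeta^*$ is $-I_{\rm o}$. The law of the iterated logarithm for the score completes item 1, and Laplace's method gives item 2.

The same bounds and the Gaussian prior give a bounded exponential moment for $|\zeta|^2+n\min\{1,\min_\sigma|\zeta-\sigma\hat\zeta|^2\}$. The map $\zeta\mapsto\mathrm E_{\pi_n}[M_c\mid\zeta]$ is bounded, and Lipschitz near each mode, uniformly in $n$. Given $\zeta$, Hoeffding's inequality shows that $\sqrt n(M_c-\mathrm E_{\pi_n}[M_c\mid\zeta])$ is uniformly sub-Gaussian. Finally, the $k$-th row of $\widehat M$ tends to $K^{-1}(1,m_k^{*\top})$. This proves item 3. ∎

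We fix such a data sequence from now on. Let $n_k=\#\{i:c_i=k\}$ and $\Lambda_c=\operatorname{diag}((n_k+\tau^{-2})/n)\otimes I_d$. Let $S_c\in\mathbb R^p$ have $k$-th block
$$
\frac1{\sqrt n}\Big\{\sum_{i:c_i=k}(Z_i-\hat m_k)+\frac{m_0-\hat m_k}{\tau^2}\Big\}=\frac1{\sqrt n}\sum_i(1_{\{c_i=k\}}-\hat\rho_{ik})(Z_i-\hat m_k).\tag{8}
$$
The two expressions agree because $\hat\zeta$ is a critical point. Put $J_c=\sqrt n\kappa\sum_i\nabla^2\phi_{ic_i}$ and $\operatorname{Ent}(x)=\sum_id_{\rm KL}(q_i(x)\|\hat\rho_i)$. For tame $f$, put
$$L_f(x)=n^{-1/2}\sum_if_i^\top(q_i(x)-\hat\rho_i).$$

**Lemma 6.** *If $Q\in\mathcal Q_n(\kappa)$ and $Q\ll\pi_n$, then $d_{\rm KL}(Q\|\pi_n)=\mathrm E\ell(X)$, where*
$$
\ell(x):=\mathrm E_x\log\frac{dQ}{d\pi_n}=\operatorname{Ent}(x)+\mathrm E_x\Big[\tfrac12h^\top\Lambda_ch-h\cdot S_c-\log\det J_c\Big]-\tfrac12|x|^2+\alpha_n.\tag{9}
$$
*For measurable $0\le\chi\le1$ and $\eta=\mathrm E[1-\chi(X)]$,*
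$$d_{\rm KL}(Q\|\pi_n)\ge\mathrm E[\chi\ell]+\eta\log\eta.\tag{10}$$

*Proof.* The complete-data log posterior is quadratic in $\zeta$, so
$$\log\pi_n(c,\zeta)=\log\pi_n(\hat\zeta)+\sum_i\log\hat\rho_{ic_i}+h\cdot S_c-\tfrac12h^\top\Lambda_ch .$$
The density of $(c,X)$ is $\gamma(x)\prod_iq_{ic_i}(x)$. For fixed $c$, the map $x\mapsto\zeta$ is the gradient of a convex function. If such a map transports one density to another, the Jacobian equation holds almost everywhere with the Alexandrov Hessian [21]. This gives (9), a local form of the objective in [5]. Since $\mathrm Ee^{-\ell(X)}\le1$, Jensen's inequality gives $\mathrm E[(1-\chi)\ell]\ge\eta\log\eta$. ∎

### B.2 Proof of Lemma 1

Let $q=\nabla W(v)$ and $H=\nabla^2W(v)$. Gaussian integration by parts gives $a^\top Ha=\mathrm E[a_{\arg\max(G_1+v)}\,a\cdot G_1]\le|a|^2$. The rows of $H$ sum to zero and its off-diagonal entries are nonpositive. Hence
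$$a^\top Ha=\sum_{k<l}|H_{kl}|(a_k-a_l)^2.$$

For $E\subset[K]$, the event $\{\arg\max(G_1+v+\delta\mathbf 1_E)\in E\}$ contains the open $\delta/\sqrt2$-neighborhood of the corresponding event for $\delta=0$. By Gaussian isoperimetry [22], its probability is at least $\Phi(\Phi^{-1}(q(E))+\delta/\sqrt2)$. Differentiating at zero gives
$$\mathbf 1_E^\top H\mathbf 1_E\gtrsim q(E)(1-q(E))=\mathbf 1_E^\top\Sigma(q)\mathbf 1_E .$$
Write a general $a$ as a constant vector plus $\sum_{j<K}s_j\mathbf 1_{E_j}$, with nested sets $E_j$ and $s_j\ge0$. Then
$$
a^\top\Sigma(q)a\le K\sum_js_j^2\,\mathbf 1_{E_j}^\top\Sigma(q)\mathbf 1_{E_j}\lesssim\sum_js_j^2\,\mathbf 1_{E_j}^\top H\mathbf 1_{E_j}\le a^\top Ha .
$$

For any $q$ in the open simplex, $W(v)-q\cdot v\ge\max_kv_k-q\cdot v$ is strictly convex and coercive on $\mathbf 1^\perp$. This gives the bijection. Since $\Sigma(q)\succeq(\min_kq_k)I_K$ on $\mathbf 1^\perp$, the inverse function theorem gives the bound on $\mathrm D\mathsf v$. Integrating from the center of the simplex bounds $\mathsf v$. ∎

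### B.3 Proof of Lemma 2

The function $U$ is convex because $W$ is convex and nondecreasing. The formulas for its derivatives follow by composing second-order expansions at the points where all $\phi_{ik}$ have one.

The singular part of the distributional Hessian of $U$ is positive semidefinite. Integration by parts with cutoffs therefore gives
$$\mathrm E\operatorname{tr}\nabla^2U\le\mathrm E[X\cdot\nabla U]=\mathrm E[X\cdot\zeta].$$
The first term in (3) is positive semidefinite, while $\mathrm Dq_i=H_i\mathrm D\phi_i$ and $H_i^2\preceq H_i$. This proves (4). ∎

### B.4 Proof of Lemma 3

Completing squares gives
$$
2F_\lambda=\operatorname{tr}(I_{\rm o}A^2)+\|yA-t\|^2+K^{-1}\|b-Ky\|^2-2\log\det B+\text{const}.
$$
The map $(b,A)\mapsto B$ is concave in the semidefinite order, and $\log\det B\le\operatorname{tr}A$. Thus $F_\lambda$, extended by $+\infty$, is strictly convex, lower semicontinuous and coercive for the Hilbert norm $(|A|^2+\|b\|^2+\|t\|^2)^{1/2}$. It has a unique minimizer.

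The domain is open, and differentiation gives (6). For the first equation it suffices to use variations with bounded support in $z$, which are dense.

At each $z$, diagonalize $\varepsilon\Omega$ in a $\Sigma_z$-orthonormal basis, with eigenvalues $\delta_j\ge0$. The corresponding rows of $b$ and $y$ satisfy
$$
b^{(j)}=y^{(j)}(I_p+\delta_jA)\big\{(K^{-1}+\delta_j^2)I_p+2\delta_jB^{-1}\big\}^{-1}.\tag{11}
$$
The multiplier is bounded uniformly in $\delta_j$. Also $b(z)$ solves a nonsingular linear system whose coefficients are continuous in $z$. Hence $b$, $t$ and $r$ are tame. When $\varepsilon=0$ we get $b=Ky$ and $A=\sqrt K I_p$, which gives the stated formulas.

To prove positivity, let the columns of $f^\circ$ be an orthonormal basis for the span of the columns of $y$, $b$ and $t$. Let $G$ be a standard Gaussian vector of that dimension, independent of $X$ and of $h_0\sim\mathcal N(0,I_{\rm o}^{-1})$. Define
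$$
P_1=\operatorname{Law}\big(G+\langle f^\circ,t\rangle X,\ \langle b,f^\circ\rangle G+AX\big),\qquad P_0=\operatorname{Law}\big(G+\langle f^\circ,y\rangle h_0,\ h_0\big).\tag{12}
$$
The linear map defining $P_1$ has determinant $\det B$. The formula for the divergence between Gaussians gives $F_\lambda=d_{\rm KL}(P_1\|P_0)$.

Suppose $P_1=P_0$. Comparing covariance determinants and second marginals gives
$$(\det B)^2=\det I_{\rm o}^{-1}=\det(A^2+\langle b,b\rangle).$$
Since $0\prec B\preceq A$, this forces $b=0$, and hence $t=0$. The two components of $P_1$ are then independent. Those of $P_0$ are not, because $y\ne0$. So $P_1\ne P_0$ and $\mathcal E(\lambda)>0$. ∎

### B.5 Upper bounds

**Lemma 7.**

1. *If $\sqrt n\kappa_n\to\lambda\in[0,\infty]$, then $\limsup\mathcal D_n\le\log K!+\mathcal E(\lambda)$.*
2. *Suppose $n^2\kappa_n\to s<\infty$. Choose a set of permutations and real offsets $o_\sigma$. Let $\mathcal C_\sigma$ be the polyhedron on which $\sigma\zeta^*\cdot x+o_\sigma$ is largest within this set, and assume $w_\sigma=\gamma(\mathcal C_\sigma)>0$. Then, with $C$ independent of $s$ and of the offsets,*
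$$
\limsup\mathcal D_n\le\log K!+\sum_\sigma w_\sigma\log w_\sigma+Cs\sum_{\sigma\ne\sigma'}\varphi\Big(\frac{o_\sigma-o_{\sigma'}}{|\sigma\zeta^*-\sigma'\zeta^*|}\Big).
$$

*Proof.* **Part 1: one mode.** Let $a$ be tame, and shift the rows of $a_i=a(Z_i)$ by a common vector so that $a_i^\top\hat\rho_i=0$. For a smooth Lipschitz map $g:\mathbb R^p\to\mathbb R^p$ and a convex $\psi$, consider
$$
\phi_{ik}(x)=\mathsf v(\hat\rho_i)_k+\frac{(a_ig(x))_k}{\sqrt n}+\frac1{n\kappa}\Big(\hat\zeta\cdot x+\frac{\psi(x)}{\sqrt n}\Big).\tag{13}
$$
In each use below these functions are strongly convex, so Lemma 6 applies. They give
$$h=\nabla\psi(x)+\kappa\,\mathrm Dg(x)^\top\sum_ia_i^\top(e_{c_i}-\hat\rho_i).$$
Taylor's formula and Lemma 1 give
$$q_i-\hat\rho_i=n^{-1/2}H_{Z_i}a_ig(x)+O\big(n^{-1+o(1)}(1+|x|^2)\big).$$
For all $v\ge-1$ we have $(1+v)\log(1+v)-v=v^2/2+O(|v|^3)$. Therefore, for tame $f$,
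$$
\operatorname{Ent}\approx\tfrac12\|\Omega a\,g(x)\|^2,\qquad L_f\approx\langle f,\Omega a\rangle g(x),\qquad\mathrm E_xS_c\approx\langle y,\Omega a\rangle g(x).
$$
Here $\approx$ means that the difference is $o(1)(1+|x|)^C$. Also $\mathrm E_x|\Lambda_c-K^{-1}I_p|^2\approx0$. These estimates are uniform over bounded scalar multiples of $a$.

If $\lambda>0$, take the minimizer $(b,A)$ of $F_\lambda$, and choose $a=b/(\sqrt n\kappa)$, $g(x)=x$ and $\psi(x)=x^\top Bx/2$. Then $J_c=B$ and
$$
\mathrm E_xh\approx Ax,\qquad\operatorname{Cov}_x(h)\approx\langle b,b\rangle,\qquad\operatorname{Cov}_x(S_c,h)\approx\langle y,b\rangle .
$$
By conditional independence, $\mathrm E_x|h|^4\lesssim1+|x|^4$. Substitution in (9) gives $\mathrm E\ell\to\log K!+F_\lambda(b,A)$.

If $\lambda=0$, take $a=\Omega^{-1}y$ and a strongly convex $\psi\in C^{1,1}$. Assume either that $g$ is linear, or that $g\in C_c^\infty$ and $\kappa=O(n^{-2})$. In both cases,
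$$n^{3/2}\kappa\nabla^2\phi_{ik}=\nabla^2\psi+o(1)\quad\text{uniformly in }i,k,x,\tag{14}$$
and $\mathrm E_x|h-\nabla\psi|^4\approx0$. Let $\nu$ be the density that $\nabla\psi$ transports to $\mathcal N(0,I_{\rm o}^{-1})$. Then (9) gives
$$
\ell\approx\log K!+\log\frac\gamma\nu+\tfrac12\big|I_{\rm m}^{1/2}(g-\nabla\psi)\big|^2.\tag{15}
$$
The choice $g(x)=\nabla\psi(x)=I_{\rm o}^{-1/2}x$ completes item 1.

**Part 2: one local map for each cell.** Fix $\eta>0$ and a cell $\mathcal C_\sigma$. Choose a smooth convex function $V$ with bounded Hessian, which vanishes on the closed cell and is positive outside it. A sum of one-dimensional penalties, one for each face, has these properties. Put $\nu\propto\gamma e^{-jV}$. On the cell, $\gamma/\nu$ equals the constant $\int\gamma e^{-jV}$, which decreases to $w_\sigma$ as $j\to\infty$.

Caffarelli's contraction theorem [23] states that the Brenier map from $e^{-V_1}$ to $e^{-V_2}$ is Lipschitz if $\nabla^2V_1$ is bounded above and $V_2$ is strongly convex. Applied in both directions, it shows that the Brenier potential $\psi$ from $\nu$ to a nondegenerate Gaussian is $C^{1,1}$ and strongly convex.

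Take $j$ large, and take $g\in C_c^\infty$ close to $\nabla\psi$ in $L^2(\gamma)$. Using (13) and (15) at the mode $\sigma\hat\zeta$, we obtain potentials $\phi^\sigma_{ik}$ whose function $\ell^\sigma$ satisfies
$$\lim\mathrm E[1_{\mathcal C_\sigma}\ell^\sigma]\le w_\sigma\log(K!\,w_\sigma)+\eta.\tag{16}$$

**Part 3: gluing.** Add the constant $o_\sigma/(n\kappa)$ to each $\phi^\sigma_{ik}$, which leaves that local map unchanged. Define
$$\phi_{ik}=\max_\sigma\phi_{ik}^\sigma,\qquad u_\sigma(x)=\sigma\hat\zeta\cdot x+o_\sigma+n^{-1/2}\psi^\sigma(x).$$
There is a tame function $\omega$, depending only on the model, such that for large $n$
$$|n\kappa\phi^\sigma_{ik}-u_\sigma|\le n\kappa\omega_i,\qquad\omega_i\ge1+|Z_i|+\max_k\log(1/\hat\rho_{ik}).$$

Let $\sigma=\sigma(x)$ maximize $u_\sigma(x)$. Call an index $i$ *undecided* if $u_\sigma(x)-u_{\sigma'}(x)\le2n\kappa\omega_i$ for some $\sigma'\ne\sigma$. For every other index, $\phi_i=\phi_i^\sigma$ near $x$. Let $Y(x)$ be the sum of $\omega_i$ over the undecided indices, and note that $Y\lesssim n$.

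Evaluate (9) for both $\phi$ and $\phi^\sigma$, with center $\sigma\hat\zeta$ and with the same variables $G_i$. For $|x|\le\log n$ and large $n$, all gradients $n\kappa\nabla\phi_{ik}^{\sigma'}$ are bounded by a model constant. Passing from $\phi^\sigma$ to $\phi$ therefore has the following effects.

- $\operatorname{Ent}$ increases by at most $Y$.
- $h$ and $S_c$ change by at most $CY/\sqrt n$, and $\Lambda_c$ changes by at most $CY/n$.
- $\log\det J_c$ changes by $O(Y/n)$. This follows from (14), because the Hessian of a finite maximum agrees almost everywhere with that of an active function.

Under $\phi^\sigma$, the conditional second moments of $h$ and $S_c$ are $n^{o(1)}$ on this ball. Since $Y^2/n\lesssim Y$, we obtain $\ell\le\ell^{\sigma(x)}+CY$ there for large $n$. The constant $C$ depends only on the model, because all terms involving $\psi$ or $g$ are $o(1)Y$. Outside the ball, $|\ell|+|\ell^\sigma|=O(n+|x|^2)$, which contributes $o(1)$.

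On the ball, $u_\sigma-u_{\sigma'}$ is within $o(1)$ in $C^1$ of $(\sigma\zeta^*-\sigma'\zeta^*)\cdot x+o_\sigma-o_{\sigma'}$. Also $\max_in\kappa\omega_i\to0$. Integrating along lines parallel to $\sigma\zeta^*-\sigma'\zeta^*$ gives, for large $n$,
$$
\mathrm P\big(|u_\sigma-u_{\sigma'}|(X)\le2n\kappa\omega_i,\ |X|\le\log n\big)\le Cn\kappa\omega_i\,\varphi\Big(\frac{o_\sigma-o_{\sigma'}}{|\sigma\zeta^*-\sigma'\zeta^*|}\Big).
$$
Multiply by $\omega_i$ and sum, using $\sum_i\omega_i^2\lesssim n$. This bounds the contribution of $Y$ by the last term in item 2. Finally, $1_{\{\sigma(x)=\sigma\}}\to1_{\mathcal C_\sigma}$ almost everywhere. Sum (16) over $\sigma$ and let $\eta\to0$. ∎

### B.6 Proof of Theorem 1

Every subsequence has a further subsequence along which $\sqrt n\kappa_n$ converges in $[0,\infty]$. Lemma 7 therefore shows that $\mathcal D_n$ is bounded.

**Part 1: an interface inequality.** Let $Q_n\in\mathcal Q_n(\kappa_n)$ have bounded divergence $D_n=d_{\rm KL}(Q_n\|\pi_n)$. By (7) and Lemma 5,
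$$\mathrm E|\zeta|^2+n\,\mathrm E\operatorname{dist}^2(M_c,\mathcal W)\lesssim1.\tag{17}$$
Put $\overline M(x)=\mathrm E_xM_c$. Conditional independence gives $\mathrm E_x|M_c-\overline M|^2\lesssim1/n$. Cauchy–Schwarz and (4) give
$$\mathrm E|\mathrm D\overline M|^2\lesssim\frac1n\sum_i\mathrm E|\mathrm Dq_i|^2\lesssim\frac1{n\kappa}.$$

Fix $\delta>0$ so that the wells are eventually $8\delta$ apart. The event $\{\operatorname{dist}(M_c,\mathcal W)\ge\delta\}$ has exponentially small posterior probability. Apply (7) to its indicator times a small multiple of $n$, and use Chebyshev's inequality given $X$. This yields
$$
\mathrm P\big(\operatorname{dist}(\overline M,\mathcal W)\ge2\delta\big)\le2Q_n\big(\operatorname{dist}(M_c,\mathcal W)\ge\delta\big)\lesssim\frac{D_n+o(1)}n.
$$

Let $\theta$ be a smooth cutoff equal to $1$ within distance $2\delta$ of $\sigma\widehat M$, and to $0$ beyond distance $4\delta$. Put $f=\theta(\overline M)$. Its gradient vanishes outside the event on the left of the last display. By Lemma 5 and (7), $f(X)-1_{\{\zeta\in\Theta_\sigma\}}\to0$ in probability.

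The Gaussian $L^1$ Poincaré inequality states that $\mathrm E|f-\mathrm Ef|\le\sqrt{\pi/2}\,\mathrm E|\nabla f|$ [22]. With $w_\sigma=Q_n(\zeta\in\Theta_\sigma)$, Cauchy–Schwarz now gives
$$
w_\sigma(1-w_\sigma)\le C\Big(\frac{D_n+o(1)}{n^2\kappa_n}\Big)^{1/2}+o(1).\tag{18}
$$
Here $C$ depends only on the model and on a bound for $D_n$.

**Part 2: conclusion.** If $n^2\kappa_n\to\infty$, then (18) forces collapse. The chain rule gives
$$
d_{\rm KL}(Q_n\|\pi_n)=\sum_\sigma w_\sigma\log(K!\,w_\sigma)+\sum_\sigma w_\sigma\,d_{\rm KL}\big(Q_n(\cdot\mid\Theta_\sigma)\,\|\,\pi_n(\cdot\mid\Theta_\sigma)\big).\tag{19}
$$
Hence every collapsing sequence has divergence at least $\log K!-o(1)$.

Suppose instead that $n^2\kappa_n\to s<\infty$. In Lemma 7, take all permutations with zero offsets. By symmetry the cells have mass $1/K!$, so $\limsup\mathcal D_n\le Cs$.

Next take two permutations, with their separating hyperplane at distance $v$ from the origin. This gives
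$$\limsup\mathcal D_n\le\log K!+\Phi(-v)\log\Phi(-v)+2Cs\,\varphi(v).$$
Since $-\Phi(-v)\log\Phi(-v)\sim v\varphi(v)/2$, the right side is below $\log K!$ for large $v$. Thus near-optimal sequences do not collapse.

Finally let $s>0$, and take a near-optimal sequence, so that eventually $D_n\le\log K!+1$. If $|w_{\rm id}-1/K!|\ge1/(2K!)$, Pinsker's inequality gives $D_n\gtrsim1$. Otherwise $w_{\rm id}(1-w_{\rm id})\gtrsim1$, and (18) gives $D_n\gtrsim s$ for large $n$. This proves item 3. Items 1 and 2 follow by passing to subsequences along which $n^2\kappa_n$ converges in $[0,\infty]$. ∎

### B.7 Proof of Theorem 2

If $\lambda=0$, then Theorem 1, Lemma 7 and (19) show that $\mathcal D_n\to\log K!$ and that the conditional divergence on $\Theta_{\rm id}$ tends to zero. Pinsker's inequality and Lemma 5 give the remaining claims.

Now assume $\varepsilon_n:=1/(\sqrt n\kappa_n)\to\varepsilon<\infty$. Take a near-optimal sequence, which collapses by Theorem 1. The symbols $O_P$ and $o_P$ refer to the reference variables, with the data fixed. Put $\beta_i=n\kappa\,\mathrm D\phi_i$ and $\bar h=\mathrm E_xh$. By (1) and (3),
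$$
h=\bar h+\frac1{\sqrt n}\sum_i\beta_i^\top(e_{c_i}-q_i),\qquad\mathrm D\bar h=\mathrm E_xJ_c+\frac{\varepsilon_n}n\sum_i\beta_i^\top H_i\beta_i.\tag{20}
$$

**Part 1: a priori bounds.** Collapse and (17) give $n|\overline M-\widehat M|^2=O_P(1)$. Hence $n\mathrm E_X|M_c-\widehat M|^2=O_P(1)$. By (8), $\mathrm E_X|S_c|^2=O_P(1)$ and
$$\mathrm E_X\Big|S_c-n^{-1/2}\sum_iy_i^\top(e_{c_i}-\hat\rho_i)\Big|^2=o_P(1).\tag{21}$$

We claim that $|\Lambda_c^{-1/2}S_c|^2\lesssim n|M_c-\widehat M|^2$. This is clear when all $n_k\ge n/(2K)$. Otherwise $|M_c-\widehat M|\gtrsim1$, and Cauchy–Schwarz in the first expression of (8) bounds the left side by $Cn$.

Under $\pi_n$, the vector $\Lambda_c^{1/2}h-\Lambda_c^{-1/2}S_c$ is standard Gaussian. By (7), its second moment under $\widehat Q_n$ is bounded. Consequently $\mathrm E_X[h^\top\Lambda_ch]=O_P(1)$.

Given $X=x$, the block $h_k-\bar h_k$ is a sum of independent centered terms, one for each label. Let $v_j$ be the second moment of the $j$-th term and $v=\sum_jv_j$. Conditioning on $c_j=k$ gives
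$$\mathrm E_x\big[n_k|h_k-\bar h_k|^2\big]\ge\sum_jq_{jk}(v-v_j)\ge(\mathrm E_xn_k-1)v .$$
Since $\operatorname{Var}_xn_k\le n/4$, the cross term $2\bar h_k\cdot\mathrm E_x[n_k(h_k-\bar h_k)]$ is at most $\sqrt{nv}\,|\bar h_k|$ in absolute value. Thus
$$\mathrm E_x[h^\top\Lambda_ch]\ge\sum_k\big(n^{-1}\mathrm E_xn_k-2n^{-1/2}\big)\mathrm E_x|h_k|^2 .$$
Each coefficient tends to $1/K$ in probability. Therefore
$$
\mathrm E_X|h|^2=|\bar h|^2+\frac1n\sum_i\operatorname{tr}(\beta_i^\top\Sigma_i\beta_i)=O_P(1),\qquad\mathrm E_X[h^\top\Lambda_ch]\ge\frac{\mathrm E_X|h|^2}K-o_P(1).\tag{22}
$$

The map $\bar h$ is monotone by Lemma 2. Hence $|\bar h|\ge|\bar h(x)|/2$ on the cone with vertex $x$, axis $\bar h(x)$ and half-angle $\pi/3$. For $x$ in a fixed ball, these cones have Gaussian measure bounded below. Tightness in (22) therefore implies that $\bar h$ is bounded on each ball, uniformly for large $n$. Integrating the second identity in (20) against a cutoff gives, for every ball $\mathcal B$,
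$$
\int_{\mathcal B}\Big\{\operatorname{tr}\mathrm E_xJ_c+\frac{\varepsilon_n}n\sum_i\operatorname{tr}(\beta_i^\top H_i\beta_i)\Big\}dx=O(1).\tag{23}
$$
In particular the integrand is $O_P(1)$.

By (10), $\mathrm E\ell^+$ is bounded. Using $\log\det J_c\le\operatorname{tr}J_c$ in (9), we conclude that $\operatorname{Ent}(X)=O_P(1)$. Pinsker's inequality gives $\sum_i|q_i-\hat\rho_i|^2=O_P(1)$, and so $L_f=O_P(1)$ for every tame $f$.

**Part 2: linearization of the link.** For tame $f$, define $\Gamma_f=n^{-1}\sum_if_i^\top\Sigma_i\beta_i$, which is $O_P(1)$ by (22). We claim that, for tame $f$ and $g$,
$$
\frac1n\sum_if_i^\top\Sigma_ig_i=\langle f,g\rangle+o_P(1),\qquad\frac1n\sum_if_i^\top H_ig_i=\langle f,\Omega g\rangle+o_P(1),\tag{24}
$$
$$
\mathrm DL_f=\frac{\varepsilon_n}n\sum_if_i^\top H_i\beta_i=\Gamma_{\varepsilon\Omega f}+o_P(1).\tag{25}
$$

Only $O_P(\sqrt n)$ indices satisfy $|q_i-\hat\rho_i|>n^{-1/4}$. They contribute $o_P(1)$ to (24), because $\Sigma_i$ and $H_i$ are bounded. They contribute $o_P(1)$ to both sides of (25), by Cauchy–Schwarz, (22) and (23).

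For the other indices, Lemmas 1 and 5 give
$$|\Sigma_i-\Sigma_{Z_i}|+|H_i-H_{Z_i}|\le n^{-1/4+o(1)},\qquad\Sigma_i\succeq n^{-o(1)}I_K\ \text{ on }\mathbf 1^\perp .$$
This proves (24). In (25) we may project the columns of $\beta_i$ onto $\mathbf 1^\perp$. By (22), the sum of the projected $|\beta_i|^2$ over these indices is at most $n^{1+o(1)}O_P(1)$. Since $(\Omega f)^\top\Sigma_z=f^\top H_z$, the claim (25) follows.

**Part 3: a pointwise lower bound.** Let $(b,A)$ minimize $F_\lambda$, with $t,B,r,N$ as in Lemma 3 and $f^\circ$ as in (12). Define the discrepancies
$$
u=\bar h-Ax,\qquad u'=L_{f^\circ}-\langle f^\circ,t\rangle x,\qquad\Delta=\frac1n\sum_i\operatorname{tr}\big\{(\beta_i-b_i)^\top\Sigma_i(\beta_i-b_i)\big\}.
$$
Fix $\theta\in C_c^\infty$ with $0\le\theta\le1$ and $\theta=1$ on the unit ball. For $j\ge1$, let $\chi(x)=\theta(x/j)^2$. Put $\xi=\nabla\chi/\chi$ where $\chi>0$, and $\xi=0$ elsewhere. Then $\mathrm E[\chi|\xi|^2]\lesssim j^{-2}$. We bound the three main terms of (9) in turn.

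First, apply (7) to label $i$, with test vector $n^{-1/2}(t_ix+y_iu+r_i\xi+\eta f_i^\circ u')$ for a constant $\eta\in(0,1)$. The vectors $x,u,\xi,u'$ are tight, so the cubic remainders in the log moment generating functions sum to $o_P(1)$. The terms containing $\eta$ are
$$(\eta-\eta^2/2)|u'|^2-\eta\,u'\cdot\langle f^\circ,yu+r\xi\rangle .$$
Hence
$$
\operatorname{Ent}\ge x\cdot L_t+u\cdot L_y+\xi\cdot L_r-\tfrac12\|tx+yu+r\xi\|^2+\tfrac\eta4|u'|^2-C\eta(|u|^2+|\xi|^2)-o_P(1).
$$

Second, (21), (22) and (24) give
$$
\mathrm E_x\big[\tfrac12h^\top\Lambda_ch-h\cdot S_c\big]\ge\frac{|\bar h|^2+\Delta-\|b\|^2}{2K}-\bar h\cdot L_y+\operatorname{tr}\Gamma_{b/K-y}-o_P(1).
$$

Third, concavity gives $-\log\det J_c\ge p-\log\det B-\operatorname{tr}(B^{-1}J_c)$. Substitute (20) and use $(\beta_i-b_i)^\top H_i(\beta_i-b_i)\succeq0$. By (24), (25) and $A=B+\langle b,t\rangle$,
$$
-\mathrm E_x\log\det J_c\ge-\log\det B-\operatorname{tr}(B^{-1}\mathrm Du)+2\operatorname{tr}\Gamma_{tB^{-1}}-2\operatorname{tr}(B^{-1}\langle b,t\rangle)-o_P(1).
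$$

We add these three inequalities. By (6) and (25), the $\Gamma$ terms sum to $\operatorname{tr}\Gamma_{\varepsilon\Omega r}=\operatorname{div}L_r+o_P(1)$. The $L$ terms sum to $(\xi-x)\cdot L_r$. Moreover,
$$
\frac{|Ax+u|^2}{2K}-\frac{\|tx+yu\|^2}2=\frac{|Ax|^2}{2K}-\frac{\|tx\|^2}2+u\cdot Nx+\frac12u^\top I_{\rm o}u .
$$
Since $\mathrm Du$ is symmetric, (6) gives $\operatorname{tr}(B^{-1}\mathrm Du)=\operatorname{div}(N^\top u)$. Define, using almost-everywhere derivatives,
$$\Psi=L_r-N^\top u,\qquad\Xi=\operatorname{div}\Psi+(\xi-x)\cdot\Psi .$$
Choose $\eta$ small, and absorb the products of $u$ and $\xi$ using $I_{\rm o}\succ0$. With $C$ independent of $j$, we obtain
$$
\ell\ge\log K!+g_0(x)+\Xi+C^{-1}(|u|^2+|u'|^2+\Delta)-C(|\xi|^2+|\xi||x|)-o_P(1),\tag{26}
$$
where
$$
g_0(x)=\frac{|Ax|^2-\|b\|^2}{2K}-\frac{\|tx\|^2+|x|^2}2-\log\det B-2\operatorname{tr}(B^{-1}\langle b,t\rangle)-\frac12\log\det I_{\rm o}.
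$$
By (5) and (6),
$$\mathcal E(\lambda)-\mathrm Eg_0(X)=\operatorname{tr}\big\langle b,\ b/K-y+2tB^{-1}-\varepsilon\Omega r\big\rangle=0 .$$

**Part 4: integration.** We have $\nabla(\chi\gamma)=\chi\gamma(\xi-x)$. The function $L_r$ is locally Lipschitz, and $\bar h$ is the gradient of a convex function. Since $B\succ0$, the singular part of the distributional divergence of $\Psi$ is nonpositive. Integration by parts therefore gives $\mathrm E[\chi\Xi]\ge0$.

For fixed $j$, the functions $\chi\Xi^+$ are bounded in $L^2(\gamma)$. To see this, note that $u$ is bounded on balls and that $-\operatorname{tr}(B^{-1}\mathrm Du)\le\operatorname{tr}(B^{-1}A)$. Next, $\mathrm DL_r$ is bounded in $L^2$ on balls, by (23) and the exact formula in (25). Finally, $L_r$ is tight, so the Poincaré inequality bounds it in $L^2$ on balls as well.

Choose sets $\mathcal G_n$ with $\gamma(\mathcal G_n)\to1$ on which the $o_P(1)$ term in (26) tends to zero uniformly. The $L^2$ bound gives $\liminf\mathrm E[\chi1_{\mathcal G_n}\Xi]\ge0$. Apply (10) with the weight $\chi1_{\mathcal G_n}$. Then
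$$
\liminf_n\Big\{d_{\rm KL}(\widehat Q_n\|\pi_n)-C^{-1}\mathrm E\big[\chi1_{\mathcal G_n}(|u|^2+|u'|^2+\Delta)\big]\Big\}\ge\log K!+\mathcal E(\lambda)-\delta_j,
$$
where $\delta_j\to0$ as $j\to\infty$. Together with Lemma 7, this proves $\mathcal D_n\to\log K!+\mathcal E(\lambda)$. It also shows that $u$, $u'$ and $\Delta$ tend to zero in probability.

**Part 5: the limit law.** Put $T_c=n^{-1/2}\sum_if_i^{\circ\top}(e_{c_i}-\hat\rho_i)$. By (20) and Part 4,
$$
h=AX+n^{-1/2}\sum_ib_i^\top(e_{c_i}-q_i)+o_P(1),
$$
$$
T_c=\langle f^\circ,t\rangle X+n^{-1/2}\sum_if_i^{\circ\top}(e_{c_i}-q_i)+o_P(1).
$$
Given $X$, the summands are independent, centered and of size at most $n^{-1/2+o(1)}$. Lindeberg's theorem and (24) give $(T_c,h)\Rightarrow P_1$, with $P_1$ as in (12). In particular, $h\Rightarrow\mathcal N(0,V_\lambda)$.

Under $\pi_n(\cdot\mid\Theta_{\rm id})$, the labels are independent given $h$. For bounded $h$, their laws are $\hat\rho_i+n^{-1/2}\Sigma_{Z_i}y_ih+O(n^{-1+o(1)})$. Lindeberg's theorem and Lemma 5 now give $(T_c,h)\Rightarrow P_0$. Section B.4 shows that $P_1\ne P_0$. Hence the total variation distance between $\widehat Q_n$ and $\pi_n(\cdot\mid\Theta_{\rm id})$ stays bounded away from zero. ∎

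### B.8 Proof of Lemma 4

For $\lambda=\infty$, the claim follows from $I_{\rm o}^{-1}-V_\infty=KR^2(I_p-R)^{-1}$. Assume $\lambda<\infty$.

After a rigid motion, $m_1^*=-m_2^*=(\mu,0,\dots,0)$. Identify each column vector in $\mathbb R^2/\mathbb R\mathbf 1$ with the difference of its entries. Then $\varepsilon\Omega$ is multiplication by a positive function $\delta(z)$. Both $\delta$ and $\rho_1\rho_2$ are even functions of $z_1$ alone.

In a suitable orthonormal basis of $\mathbb R^{2d}$, the columns of $y$ are
$$\sqrt2\,(z_1,\dots,z_d,-\mu,0,\dots,0).$$
By parity, they remain orthogonal after multiplication by functions of $\delta$. Solve the scalar version of (5) for each column. By (11), the assembled solution satisfies (6), so it is the minimizer. Thus $V_\lambda$ and $I_{\rm o}$ are diagonal in this basis. A zero column gives $V_\lambda=K=I_{\rm o}^{-1}$ in its coordinate.

Consider a nonzero column, so that $A$, $B$ and $I_{\rm o}$ are now scalars. By (11), $b$ and $t$ are pointwise positive multiples of $y$. Hence $A>B$ and $A/K-1/B=\langle y,t\rangle>0$. A direct calculation gives
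$$
r-\frac bB=\frac{(A/K-1/B)+\delta(A/B-1)}{1+\delta A}\;b,
$$
which is again a positive multiple of $y$.

The second equation in (6) reads $I_{\rm o}A=1/B-\langle y,r\rangle$. It gives $I_{\rm o}<B^{-2}$, and therefore $I_{\rm o}\|b\|^2<\|r\|^2$. Multiplying the same equation by $A$ gives
$$I_{\rm o}A^2=1-\langle t,r-b/B\rangle-\|r\|^2<1-\|r\|^2 .$$
Adding the two inequalities yields $I_{\rm o}V_\lambda<1$. ∎
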